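# Compensated Randomization for Large Supermodular Games with Unrestricted Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows how to learn the strength of strategic interaction from one play of a large binary-action supermodular game, with no model for unobserved tastes. Tastes may be correlated with each other, and with the network, in any way. Two things are required instead: the minimal Nash equilibrium is played, and each player receives an independent, continuously distributed subsidy that enters only her own payoff. Consider a common peer effect on an undirected network. If the subsidy density is known, and bounded below on an interval longer than a known bound on the effect of one peer, there are confidence sets that are valid at every sample size. With $T$ players, bounded degrees, order $T$ links, and tastes that are bounded on average and contain some idiosyncratic noise, these sets shrink at rate $T^{-1/2}$. Weak dependence is not assumed. If subsidies are confined to an interval shorter than the effect of one peer, that effect is not identified on any network. In general supermodular games, a subsidy range exceeding the total strategic effect yields observable residuals that are exactly independent across players. No likelihood is evaluated and no equilibrium is computed.

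## 1 Introduction

Connected people tend to make the same choices. Farmers who buy insurance have friends who buy it, and households that acquire bed nets have neighbors who do too. One person's action may raise another's payoff, or the two may simply have similar tastes (Manski, 1993). Only in the first case does a subsidy spread beyond its recipient. When actions are continuous and best responses are linear, instrumental variables separate the two explanations (Bramoullé et al., 2009). When actions are binary, there is no obvious residual to which an instrument can be applied.

Graham and Pelican (2023), henceforth GP, made likelihood analysis feasible for very large binary-action supermodular games in which the minimal Nash equilibrium (NE) is played. Their taste shocks are iid with a known distribution. Any resemblance between friends that covariates do not explain is therefore attributed to strategic interaction. They also leave open the sampling theory for a single large game.

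This paper treats the two problems together. The taste vector is an unknown constant, with one free coordinate per player. Randomness comes from an observed payoff shifter, which I call a subsidy. Randomized prices are a familiar tool in studies of adoption (Dupas, 2014; Cai et al., 2015), although here they must be continuously distributed. Throughout, the minimal NE is played, subsidies are independent given tastes and the network, and each subsidy enters only its recipient's payoff. There are four main results.

1. **Exact inference.** Let the peer effect be common and the network undirected. Let the subsidy density be known, and bounded below on an interval longer than a known bound on the effect of one peer. Then every hypothesized value of the peer effect up to that bound has a finite-sample randomization test (Theorem 1).

2. **The parametric rate.** If, in addition, order $T$ small neighborhoods respond to subsidies, the confidence set shrinks at rate $T^{-1/2}$. At interior parameter values a studentized estimator is asymptotically standard normal (Theorem 2). Nothing limits how far one player's action may propagate.

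3. **A sharp range condition.** The responsiveness condition holds on every bounded-degree network with order $T$ links, provided tastes are bounded on average and contain iid noise with full support. With iid subsidies, the rate survives when their density is unknown but Lipschitz. If the subsidy range is shorter than the effect of one peer, identification fails on every network (Theorem 3).

4. **Residuals for general games.** In any supermodular game, players with uniform subsidies whose range exceeds their total strategic payoff have observable, exactly independent residuals (Theorem 4). With twice that range and a responsiveness condition, the error on networks of degree $d=o(T^{1/4})$ is $O_p(d/\sqrt T)$. This is optimal in the worst case (Theorems 5 and 6).

The starting point is the thought experiment behind GP's Threshold Finder. At the minimal NE, a player who abstains faces exactly the environment that would prevail if she were absent. Now take a player whose peers all abstain. Raise her subsidy until she acts, and reduce each peer's subsidy by the value of her action. Nobody else changes behavior. Under a uniform design the compensated subsidies of her peers are as likely as the original ones, and this symmetry gives a test.

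Showing that the test has power requires a law of large numbers for a system that may be strongly dependent. Here supermodularity replaces weak dependence. Each action is a monotone function of independent subsidies, and such a function has at most about $\sqrt T$ pivotal arguments on average. That bound turns out to be enough.

Existing theory for a single large game restricts the unobservables. Menzel (2016) uses exchangeability. Leung and Moon (2026) use independent shocks and subcritical interactions. The closest result is that of Gao and Li (2026), who obtain finite-sample confidence sets from one network under any equilibrium selection. Their shocks are iid up to a common additive term, and their sets rest on bounds. I assume a selection rule and a random shifter, and in return obtain point estimates with unrestricted tastes. Krauth (2006) allows correlated tastes within a parametric model of small groups.

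With many independent small games, distribution-free identification has relied on regressors with large support (Fox and Lazzati, 2017), or on unimodality, with slower than parametric rates (Kline, 2016). Khan and Nekipelov (2018) report zero Fisher information for the interaction parameter in the complete information models they study. That conclusion does not carry over to the designs considered here: Section 2 exhibits a bounded, smooth moment function with nonzero slope.

Several ingredients are borrowed. Offsetting an endogenous dummy by a shift in a regressor is the idea of Vytlacil and Yildiz (2007) for triangular models, where Khan et al. (2020) show that a range condition is necessary. Inverse density weighting follows Lewbel (2000). Conditioning on focal units follows Aronow (2012), Athey et al. (2018) and Basse et al. (2019), and inverting randomization tests of an instrument follows Imbens and Rosenbaum (2005). Those tests need a null hypothesis under which outcomes can be imputed. A nonzero peer effect on a binary action is not such a hypothesis until the compensation is made. Pelican and Graham (2020) give an exact test of zero interaction in network formation. The product identity behind Theorem 4 is a relative of Ball's (1986) Wald identity for epidemics.

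Section 2 works through a game with two players. Section 3 treats peer effect games and Section 4 general supermodular games. Section 5 gives two impossibility results. Proofs are in the appendices.

Vectors are in boldface and are ordered coordinatewise. For a set of players $B$, the subvectors inside and outside $B$ are $\mathbf V_B$ and $\mathbf V_{-B}$. A zero subscript marks a true parameter value. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 A simple adoption game

Imara ($t=1$) and Joris ($t=2$) each decide whether to subscribe to a service. Abstaining pays zero, and subscribing pays $V_t+\delta_0y_{-t}-U_t$. The distastes $U_1,U_2$ are unknown numbers. The subsidies $V_1,V_2$ are independent and uniform on $[0,1]$. It is known that $0\le\delta_0\le\bar\delta<1$. When both $(0,0)$ and $(1,1)$ are equilibria, the former is played.

### Compensation

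Let $b=\mathbf 1(V_2\ge U_2)$ indicate that Joris would subscribe on his own. Checking the two values of $b$ shows that

$$Y_1=0\iff V_1+\delta_0b<U_1,\qquad\text{and in that case } Y_2=b. \tag{1}$$

Whenever Imara abstains, her *compensated subsidy* $V_1+\delta_0b$ can thus be computed from the data and $\delta_0$. Given $V_2$, it is uniform on either $[0,1]$ or $[\delta_0,1+\delta_0]$. On the window $(\bar\delta,1)$ these two distributions coincide. Inside the window, then, the distribution of an abstainer's compensated subsidy does not depend on her friend's subsidy.

### A moment condition

For the rest of the paper, fix a function $w$ on the real line that is positive on $(\bar\delta,1)$, is zero elsewhere, and has a Lipschitz second derivative. An example is $w(v)=(v-\bar\delta)_+^3(1-v)_+^3$. Put $W(u)=\int_{-\infty}^u w$. For $\delta\in[0,\bar\delta]$, integrating over $V_1$ and using (1) gives

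$$\mathbb E\big[(1-Y_1)\,w(V_1+\delta Y_2)\mid V_2\big]=W\big(U_1+(\delta-\delta_0)b\big).$$

If $U_2\in(0,1)$, it follows that

$$\mathbb E\big[(2V_2-1)(1-Y_1)\,w(V_1+\delta Y_2)\big]=U_2(1-U_2)\big[W(U_1+\delta-\delta_0)-W(U_1)\big]. \tag{2}$$

The right side vanishes at $\delta_0$ and is nondecreasing in $\delta$. Its slope at $\delta_0$ is positive when $U_1$ lies in the window. Summing (2) over pairs therefore identifies $\delta_0$, however tastes are matched.

## 3 Peer effect games

### 3.1 Model

There are $T$ players with complete information. Player $t$ has payoff $y_t(V_t+g_t(\mathbf y)-U_t)$, and equilibria solve

$$Y_t=\mathbf 1\big(V_t+g_t(\mathbf Y)\ge U_t\big),\qquad t=1,\dots,T. \tag{3}$$

The distaste $U_t$ absorbs covariates, their contextual effects, group effects and individual shocks.

**Assumption 1** (Random Subsidies). (i) Each $g_t$ is nondecreasing and does not depend on $y_t$, and $\mathbf Y$ is the minimal solution of (3). (ii) Given $\mathbf U$ and $g_1,\dots,g_T$, the subsidies $V_t$ are independent, with continuous distribution functions $F_t$.

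Unless stated otherwise, probabilities are conditional on $\mathbf U$ and the $g_t$, and the $F_t$ are known. Write $\mathbf Y^B$ for the minimal NE when the players in $B$ are forced to abstain.

In this section players are joined by an observed undirected network. Player $t$ has peers $\mathcal N_t$, and

$$g_t(\mathbf y)=\delta_0\,n_t(\mathbf y),\qquad n_t(\mathbf y)=\sum_{s\in\mathcal N_t}y_s .$$

Let $\bar{\mathcal N}_j=\mathcal N_j\cup\{j\}$. Without looking at subsidies or actions, choose a set $\mathcal A$ of *probes*. These are players with between $1$ and $d$ peers whose sets $\bar{\mathcal N}_j$ are disjoint. The peers of probes are called *focal*.

**Assumption 2** (Range). We have $\delta_0\in[0,\bar\delta]$ for a known $\bar\delta\in(0,1)$. Each focal subsidy has a density $f_t$ with $f_t\ge\rho>0$ on $[0,1]$.

The unit interval is a choice of origin and scale. If subsidies have a continuous, positive density on the real line, any known finite bound on the peer effect can be accommodated. The combined effect of a player's peers may far exceed one.

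### 3.2 Compensated randomization

For each probe $j$ let $\psi_j=2F_j(V_j)-1$, which is uniform on $[-1,1]$. Define

$$Q_j(\delta)=\prod_{t\in\mathcal N_j}\frac{(1-Y_t)\,w(V_t+\delta Y_j)}{f_t(V_t)},\qquad M(\delta)=\sum_{j\in\mathcal A}\psi_jQ_j(\delta), \tag{4}$$

where a ratio is zero if its numerator is. The estimator $\hat\delta$ is the smallest minimizer of $|M|$ on $[0,\bar\delta]$.

The test uses uniform focal subsidies. The first step below produces them.

> **Algorithm 1.** Compensated Test
>
> **Inputs:** the network, $\mathbf V$, $\mathbf Y$, the probes, and a candidate $\delta$.
>
> 1. Thinning (done once for all $\delta$). Mark each focal player independently with probability $\rho\,\mathbf 1(0\le V_t\le1)/f_t(V_t)$. Discard every probe that has an unmarked peer. Set $f_t=1$ on $[0,1]$ for the peers of the remaining probes.
> 2. Compute $Q_j(\delta)$ and $M(\delta)$ from (4).
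> 3. Holding the data fixed, let $\psi_j^*$ be iid uniform on $[-1,1]$. Set $p(\delta)=\Pr^*\big(|\sum_j\psi_j^*Q_j(\delta)|\ge|M(\delta)|\big)$.
>
> **Output:** the p-value $p(\delta)$.

Given the marks, subsidies remain independent and the marked ones are uniform on $[0,1]$. Assumptions 1 and 2 therefore hold conditionally, with uniform focal subsidies. I call this the *uniform case*, whether it arises by design or by thinning. The confidence set is $\mathcal C=\{\delta\in[0,\bar\delta]:p(\delta)>\alpha\}$.

**Theorem 1** (Exact Test – Peer Effects Game). *Suppose Assumptions 1 and 2 hold, in the uniform case. Let $\mathcal I=\{j\in\mathcal A:Q_j(\delta_0)>0\}$. Given $(Q_j(\delta_0))_{j\in\mathcal A}$, the variables $\psi_j$, $j\in\mathcal I$, are iid uniform on $[-1,1]$. Consequently $\Pr(\delta_0\in\mathcal C)\ge1-\alpha$ for every $T$, every network and every $\mathbf U$.*

*Proof.* See Appendix B. ∎

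### 3.3 Precision

The data are uninformative if nobody reacts to subsidies. For $t\in\mathcal N_j$, let

$$\tau_t=U_t-\delta_0\,n_t\big(\mathbf Y^{\bar{\mathcal N}_j}\big)$$

be $t$'s distaste net of the encouragement she receives from outside $\bar{\mathcal N}_j$. Let $\pi_j=F_j(U_j)(1-F_j(U_j))$. Fix $\epsilon>0$, and call probe $j$ *responsive* if

$$\pi_j\ge\epsilon\qquad\text{and}\qquad\bar\delta+\epsilon\le\min_{t\in\mathcal N_j}\tau_t\le1-\epsilon .$$

Let $K$ be the number of responsive probes. It plays the role of first-stage strength, and is not needed to run the procedure.

**Theorem 2** (Precision – Peer Effects Game). *Suppose Assumptions 1 and 2 hold.*

*(i) There is a constant $C$, depending only on $(\rho,d,\bar\delta,w,\epsilon,\alpha)$, such that for all $x,\kappa>0$,*

$$\Pr\left(\sup_{\delta\in\mathcal C\cup\{\hat\delta\}}|\delta-\delta_0|>\frac{x\sqrt T}{\kappa}\right)\le2e^{-x^2/C}+\frac{CT^{3/2}}{\kappa^2}+\Pr(K<\kappa). \tag{5}$$

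*(ii) Consider a sequence of games in the uniform case, with $T\to\infty$ and with these constants and $\delta_0\in(0,\bar\delta)$ fixed. Suppose $\Pr(K\ge c_0T)\to1$ for some $c_0>0$. Then, with $\Omega(\delta)=\frac13\sum_jQ_j(\delta)^2$,*

$$\frac{M'(\hat\delta)}{\sqrt{\Omega(\hat\delta)}}\,(\hat\delta-\delta_0)\ \xrightarrow{d}\ N(0,1). \tag{6}$$

*Proof.* See Appendix B. ∎

Neither $M'(\hat\delta)/T$ nor $\Omega(\hat\delta)/T$ is required to converge. The next result gives primitive conditions for $K$ to be of order $T$, and shows that the range condition is sharp. Probabilities in part (i) also average over the taste noise.

**Theorem 3** (Sharp Range Condition).

*(i) Consider networks with all degrees at most $d$ and with order $T$ links. Using only the network, choose order $T$ probes whose sets $\bar{\mathcal N}_j$ cover at most half of the players. Let $U_t=\mu_t+\nu_t$, where $\boldsymbol\mu$ is any vector with $\sum_t|\mu_t|=O(T)$, and the $\nu_t$ are iid from a fixed, unknown distribution with full support. Let Assumptions 1 and 2 hold, with all subsidies having the same fixed density $f$.*

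*Then $\Pr(K\ge c_0T)\to1$ for some $\epsilon,c_0>0$, with or without thinning. Hence $\hat\delta$ and all of $\mathcal C$ lie within $O_p(T^{-1/2})$ of $\delta_0$, and (6) holds after thinning if $\delta_0\in(0,\bar\delta)$. If $f$ is unknown but Lipschitz on $[0,1]$, a plug-in version of $\hat\delta$ still has error $O_p(T^{-1/2})$.*

*(ii) Suppose instead that all subsidies lie in $[0,1]$, and take any $\delta,\delta'>1$. There is an increasing homeomorphism $\chi$ of the real line such that $(\delta,\mathbf U)$ and $(\delta',(\chi(U_t))_t)$ have the same equilibria, for every network, $\mathbf U$ and $\mathbf V$. The peer effect is then not identified, even if tastes are iid.*

*Proof.* See Appendix B. ∎

The probes in part (i) can be found greedily, since each choice rules out at most $d^2+1$ players. The vector $\boldsymbol\mu$ may be related to the network in any way, and the noise may have any fixed scale.

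### 3.4 Technical comments

**Computation.** Evaluating $M(\delta)$ takes $O(T)$ operations. It uses only the subsidies and actions of the probes and their peers.

**Maximal equilibrium.** Replacing $Y_t$ by $1-Y_t$ and $V_t$ by $1-V_t$ turns the maximal NE into the minimal NE of a game of the same form, apart from ties of probability zero.

**Degree.** A probe contributes only when all of her peers abstain, so the constant in (5) can grow exponentially in $d$. The next construction avoids this cost, but needs a wider subsidy range.

## 4 Supermodular games

Return to (3) with arbitrary nondecreasing $g_t$. Let $\mathcal F$ be any set of focal players, chosen in advance or by thinning. We now compensate each of them for the actions of everyone else.

**Assumption 3** (Wide Range). For $t\in\mathcal F$, $V_t$ is uniform on $[0,1]$ and $0\le g_t\le\bar\delta$, for a known $\bar\delta\in(0,1)$.

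Define the compensated subsidy $\tilde V_t=V_t+g_t(\mathbf Y)$ and the residual

$$R_t=(1-Y_t)\,\tilde V_t\,\mathbf 1(\bar\delta<\tilde V_t<1).$$

**Theorem 4** (Independent Residuals). *Under Assumptions 1 and 3, the residuals $R_t$, $t\in\mathcal F$, are mutually independent and jointly independent of $\mathbf V_{-\mathcal F}$. Each $R_t$ is distributed as $V_t\,\mathbf 1(\bar\delta<V_t<\min\{1,U_t\})$.*

*Proof.* See Appendix C. ∎

The residuals have exactly the joint distribution they would have with no interaction at all. Any hypothesis that specifies the focal players' $g_t$ can therefore be tested exactly: compute the residuals, hold them fixed, and redraw the other subsidies. The payoffs of the other players need not be specified.

For estimation, let $g_t=\delta_0s_t$ for focal $t$. Here $s_t$ is known, nondecreasing, free of $y_t$ and $[0,1]$-valued, and $\delta_0\in[0,\bar\delta]$. Let $\mathcal A$ be any set of players disjoint from $\mathcal F$. Choose fixed weights $H_{tj}\ge0$, for $t\in\mathcal F$ and $j\in\mathcal A$, with row and column sums at most one. Replace $Q_j$ in (4) by

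$$Q_j(\delta)=\sum_{t\in\mathcal F}H_{tj}(1-Y_t)\,w\big(V_t+\delta s_t(\mathbf Y)\big), \tag{7}$$

and define $M$, $\hat\delta$, $\mathcal C$ and $\Omega$ as before. With $S_t=s_t(\mathbf Y^{\{t\}})$, first-stage strength is now

$$K=\sum_{t\in\mathcal F_\epsilon}\sum_{j\in\mathcal A}H_{tj}\operatorname{Cov}(\psi_j,S_t\mid\mathbf V_{-j}), \tag{8}$$

where $\mathcal F_\epsilon=\{t\in\mathcal F:\bar\delta+\epsilon\le U_t-\delta_0\le1-\bar\delta-\epsilon\}$. Every term is nonnegative. The set $\mathcal F_\epsilon$ can be nonempty only if $\bar\delta<1/2$.

**Theorem 5** (Exact Test and Precision – General Case). *Let Assumptions 1 and 3 hold, with the scalar specification above and definitions (7) and (8). Then $\Pr(\delta_0\in\mathcal C)\ge1-\alpha$, and (5) holds with $C$ depending only on $(\bar\delta,w,\epsilon,\alpha)$. If $\delta_0\in(0,\bar\delta)$ is fixed and $\Pr(K\ge c_0T)\to1$, then (6) holds.*

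*Proof.* See Appendix C. ∎

### Examples

**Example 1** (Many peers). Let $g_t(\mathbf y)=\delta_0\sum_sG_{ts}y_s$ for all players. The matrix $\mathbf G$ is nonnegative, has zero diagonal and row sums at most one, and need not be symmetric. Appendix C shows that

$$K\ge\sum_{t\in\mathcal F_\epsilon}\sum_{j\in\mathcal A}H_{tj}G_{tj}\,F_j(U_j-\delta_0)\big(1-F_j(U_j)\big). \tag{9}$$

On a $d$-regular network, take $H_{tj}=G_{tj}=1/d$ for linked pairs. Suppose a fixed share of links join a member of $\mathcal F_\epsilon$ to a member of $\mathcal A$ for whom both probabilities in (9) are bounded away from zero. Then $K\ge cT/d$. By (5), the error is $O_p(d/\sqrt T)$ whenever $d=o(T^{1/4})$.

**Example 2** (Many actions and network formation). The index $t$ may label a player–action pair or a potential link, provided each decision has its own subsidy. Equilibrium then means the minimal fixed point of decision-by-decision best responses, as in GP's Appendix A. Correlation among a player's tastes for different actions is absorbed in $\mathbf U$. So are sender and receiver effects, which never have to be estimated.

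**Example 3** (Measuring correlated effects). Take order $T$ pairs of focal friends, with each player in a bounded number of pairs. By Theorem 4, $w(R_t)w(R_s)$ has mean $W(U_t)W(U_s)$, and disjoint pairs are independent. Its average over pairs, with the residuals computed at $\hat\delta$, estimates the average of $W(U_t)W(U_s)$ with error $O_p(T^{-1/2}+|\hat\delta-\delta_0|)$. The similarity of friends' tastes can thus be measured along with the peer effect.

## 5 Limits to inference

The dependence on degree in Example 1 cannot be improved in general. Nor can the selection assumption simply be dropped.

**Theorem 6** (Lower Bounds). *Let all subsidies be uniform on $[0,1]$.*

*(i) Fix $\bar\delta\in(0,1/2)$. There are $c,\epsilon>0$ with the following property. Whenever $T=2dm$ with $d\le m$, there is a directed network as in Example 1, with degrees at most $d$, and a family of pairs $(\delta_0,\mathbf U)$, all having $K=T/(8d)$. For every estimator, some member of the family makes its error at least $cd/\sqrt T$ with probability at least $1/4$.*

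*(ii) In a population of independent two-player games with an unknown taste distribution, if equilibrium selection is unrestricted, distinct values of $\delta_0$ in $(0,1)$ can generate the same distribution of $(\mathbf V,\mathbf Y)$.*

*Proof.* See Appendix D. ∎

## 6 Conclusion

At the minimal equilibrium of a supermodular game, a random subsidy with enough range can replace a model of tastes. One play of the game supports finite-sample inference on a common peer effect. When enough players respond to the subsidy, it also supports estimation at the parametric rate.

Several questions remain. The estimators are not claimed to be efficient, and their finite-sample precision has not been studied numerically. With an unknown subsidy density I have established a rate, but not a confidence set. For vector-valued parameters Theorem 4 gives valid tests, but I have not analyzed their power. It would also be useful to know what can be bounded when subsidies take only a few values.

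# Appendix

## A Preliminary lemmas

The profile $\mathbf Y^B$ is the limit of best-response iteration from $\mathbf 0$, with the players in $B$ held at zero. By induction on the iterates, $\mathbf Y^B$ is a nondecreasing function of $\mathbf V_{-B}$ alone, and $\mathbf Y^B\le\mathbf Y$. The first lemma extends GP's Lemmas A.5 and A.6 from one player to a set.

**Lemma A.1.** *$\mathbf Y_B=\mathbf 0$ if and only if $V_t+g_t(\mathbf Y^B)<U_t$ for all $t\in B$. In that case $\mathbf Y=\mathbf Y^B$.*

*Proof.* If the inequalities hold, $\mathbf Y^B$ solves (3). Minimality gives $\mathbf Y\le\mathbf Y^B$, so the two are equal. Conversely, if $\mathbf Y_B=\mathbf 0$, then $V_t+g_t(\mathbf Y^B)\le V_t+g_t(\mathbf Y)<U_t$ for $t\in B$. ∎

Let $\mathbf V'$ be an independent copy of $\mathbf V$, and let $\mathbf V^k$ be $\mathbf V$ with $V_k$ replaced by $V_k'$. The next two lemmas use only the independence of the coordinates. The first is the classical bound on the total influence of a monotone function (see O'Donnell, 2014, Chapter 2). The second combines it with a leave-one-out argument in the spirit of Devroye and Wagner (1979).

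**Lemma A.2.** *If $h$ is nondecreasing and $[0,1]$-valued, then $\sum_k\mathbb E|h(\mathbf V)-h(\mathbf V^k)|\le\sqrt T$.*

*Proof.* The signs $\sigma_k=\operatorname{sgn}(V_k-V_k')$ are independent with mean zero. By monotonicity, $|h(\mathbf V)-h(\mathbf V^k)|=\sigma_k(h(\mathbf V)-h(\mathbf V^k))$. Exchanging $V_k$ and $V_k'$ shows that its mean is $2\mathbb E[\sigma_kh(\mathbf V)]$. The sum therefore equals $\mathbb E[(2h(\mathbf V)-1)\sum_k\sigma_k]$, which is at most $\sqrt T$ by Cauchy–Schwarz. ∎

**Lemma A.3.** *Let $B_1,\dots,B_m$ be disjoint nonempty sets of players, and let $a_1,\dots,a_m$ be functions of $\mathbf V$ with $|a_i|\le\lambda$. Suppose there are nondecreasing $[0,1]$-valued functions $h_i$ with*

$$|a_i(\mathbf V)-a_i(\mathbf V^k)|\le\lambda\,|h_i(\mathbf V)-h_i(\mathbf V^k)|\qquad\text{for all }k\notin B_i.$$

*Then $L=\sum_i(a_i-\mathbb E[a_i\mid\mathbf V_{-B_i}])$ satisfies $\mathbb EL^2\le2\lambda^2T^{3/2}$. If the $a_i$ are continuously differentiable in $\delta\in[0,\bar\delta]$, and both $a_i$ and $\partial a_i/\partial\delta$ satisfy the hypotheses at every $\delta$, then $\mathbb E\sup_\delta L(\delta)^2\le8\lambda^2T^{3/2}$.*

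*Proof.* The maps $P_ia=a-\mathbb E[a\mid\mathbf V_{-B_i}]$ are commuting orthogonal projections in $L^2$. So for $i\ne l$,

$$\langle P_ia_i,P_la_l\rangle=\langle P_iP_la_i,P_lP_ia_l\rangle\le\tfrac12\|P_la_i\|^2+\tfrac12\|P_ia_l\|^2 .$$

The Efron–Stein (1981) inequality, applied given $\mathbf V_{-B_l}$, yields

$$\|P_la_i\|^2\le\tfrac12\sum_{k\in B_l}\mathbb E\big(a_i(\mathbf V)-a_i(\mathbf V^k)\big)^2\le\tfrac{\lambda^2}2\sum_{k\in B_l}\mathbb E|h_i(\mathbf V)-h_i(\mathbf V^k)|.$$

By Lemma A.2, $\mathbb EL^2\le m\lambda^2+m\lambda^2\sqrt T/2$, and $m\le T$. For the last claim use $\sup_\delta|L(\delta)|\le|L(0)|+\int_0^{\bar\delta}|L'|$ and Cauchy–Schwarz. ∎

**Lemma A.4** (Azuma, 1967). *Consider at most $T$ variables with $|\xi_j|\le\lambda$ and $\mathbb E\prod_{j\in I}\xi_j=0$ for every nonempty $I$. Then $\Pr(|\sum_j\xi_j|\ge x\sqrt T)\le2e^{-x^2/(2\lambda^2)}$.*

*Proof.* By convexity, $e^{s\xi_j}\le\cosh(s\lambda)+(\xi_j/\lambda)\sinh(s\lambda)$. Multiplying and taking expectations gives $\mathbb Ee^{s\sum_j\xi_j}\le e^{Ts^2\lambda^2/2}$. Apply Chernoff's bound. ∎

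The last lemma covers both definitions of $Q_j$. Under either, $Q_j$ and its first two derivatives are bounded by a constant.

**Lemma A.5.** *Suppose there is a random variable $\Xi\ge0$ with $\mathbb E\Xi^2\le CT^{3/2}$, and that*

- *(a) $\Pr(|M(\delta_0)|\ge x\sqrt T)\le2e^{-x^2/C}$ for all $x>0$;*
- *(b) $(M(\delta)-M(\delta_0))/(\delta-\delta_0)\ge cK-\Xi$ for all $\delta\ne\delta_0$ in $[0,\bar\delta]$;*
- *(c) $\sum_jQ_j(\delta_0)\ge cK-\Xi$.*

*Then (5) holds. Suppose also that the $\psi_j$ have the conditional distribution stated in Theorem 1, that $\delta_0\in(0,\bar\delta)$ is fixed, and that $\Pr(K\ge c_0T)\to1$. Then (6) holds.*

*Proof.* The event $\{K\ge\kappa,\ \Xi\le c\kappa/2\}$ fails with probability at most $\Pr(K<\kappa)+CT^{3/2}/\kappa^2$. On this event (b) gives, for every $\delta$,

$$|\delta-\delta_0|\le\frac{2\big(|M(\delta)|+|M(\delta_0)|\big)}{c\kappa}. \tag{10}$$

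By definition $|M(\hat\delta)|\le|M(\delta_0)|$. Lemma A.4, applied to the $\psi_j^*Q_j(\delta)$ with the data fixed, shows that $p(\delta)>\alpha$ implies $|M(\delta)|\le C\sqrt T$. Now (a) gives (5) for all $x$ above some constant. Enlarging $C$ makes (5) trivial for smaller $x$.

For (6), with probability tending to one all the quotients in (b) exceed a positive multiple of $T$. Since $M(\delta_0)=O_p(\sqrt T)$ and $\delta_0$ is interior, $M$ then changes sign, so $M(\hat\delta)=0$. By the mean value theorem,

$$M'(\tilde\delta)(\hat\delta-\delta_0)=-M(\delta_0)$$

for an intermediate point $\tilde\delta$ at which $M'(\tilde\delta)\ge cT$. By (c) and Cauchy–Schwarz, $\Omega(\delta_0)\ge(\sum_jQ_j(\delta_0))^2/(3T)\ge cT$ with probability tending to one.

Both $M'$ and $\Omega$ are Lipschitz with constant $CT$, and $\hat\delta-\delta_0=O_p(T^{-1/2})$. The statistic in (6) is therefore $-(1+o_p(1))M(\delta_0)/\sqrt{\Omega(\delta_0)}$. Given the $Q_j(\delta_0)$, the sum $M(\delta_0)$ has independent, bounded, centered terms and variance $\Omega(\delta_0)$. By the Berry–Esseen theorem, the conditional distribution function of $M(\delta_0)/\sqrt{\Omega(\delta_0)}$ is within $C/\sqrt{\Omega(\delta_0)}$ of the standard normal one. ∎

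## B Proofs for peer effect games

Let $b_j=\mathbf 1(V_j\ge U_j)$. For a set of probes $I\subseteq\mathcal A$, write $B=\bigcup_{j\in I}\mathcal N_j$ and $\bar B=B\cup I$.

**Lemma B.1.** *$\mathbf Y_B=\mathbf 0$ if and only if*

$$V_t+\delta_0b_j<U_t-\delta_0n_t(\mathbf Y^{\bar B})\qquad\text{for all }j\in I,\ t\in\mathcal N_j.$$

*In that case $Y_j=b_j$ for $j\in I$, and $\mathbf Y$ agrees with $\mathbf Y^{\bar B}$ outside $I$.*

*Proof.* When $B$ is forced to abstain, a probe in $I$ has no active peer and affects nobody. Hence $Y_j^B=b_j$ for $j\in I$, and $\mathbf Y^B=\mathbf Y^{\bar B}$ elsewhere. By disjointness, $j$ is the only probe adjacent to $t\in\mathcal N_j$. So $n_t(\mathbf Y^B)=b_j+n_t(\mathbf Y^{\bar B})$. Apply Lemma A.1. ∎

### Proof of Theorem 1

Fix $I$, and put $X_t=V_t+\delta_0b_j$ for $j\in I$ and $t\in\mathcal N_j$. By Lemma B.1,

$$\{I\subseteq\mathcal I\}=\Big\{\bar\delta<X_t<\min\big\{1,\ U_t-\delta_0n_t(\mathbf Y^{\bar B})\big\}\ \text{for all }t\in B\Big\}.$$

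On this event $Q_j(\delta_0)=\prod_{t\in\mathcal N_j}w(X_t)$ for $j\in I$. For a probe $k\notin I$, the set $\bar{\mathcal N}_k$ is disjoint from $\bar B$. On the same event $Q_k(\delta_0)$ is therefore a function of $\mathbf V_{-\bar B}$.

Let $\phi$ be bounded and measurable. We have shown that

$$\Phi=\mathbf 1(\mathcal I=I)\,\phi\big((Q_j(\delta_0))_{j\in\mathcal A}\big)$$

is a function of $(\mathbf X_B,\mathbf V_{-\bar B})$ that vanishes unless $\mathbf X_B\in(\bar\delta,1)^B$. Given $(\mathbf V_I,\mathbf V_{-\bar B})$, the vector $\mathbf X_B$ is uniform on a unit cube that contains $(\bar\delta,1)^B$. Thus $\mathbb E[\Phi\mid\mathbf V_I,\mathbf V_{-\bar B}]$ does not depend on $\mathbf V_I$.

Since $\mathbf V_I$ and $\mathbf V_{-\bar B}$ are independent, $\mathbb E[\varphi(\mathbf V_I)\Phi]=\mathbb E[\varphi(\mathbf V_I)]\,\mathbb E[\Phi]$ for every bounded measurable $\varphi$. This is the first claim. It follows that $M(\delta_0)$ and $\sum_j\psi_j^*Q_j(\delta_0)$ have the same conditional distribution, so $\Pr(p(\delta_0)\le\alpha)\le\alpha$. ∎

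### Proof of Theorem 2

In view of Theorem 1, it suffices to check (a)–(c) of Lemma A.5.

*Condition (a).* Let $I$ be nonempty. Use Lemma B.1 and integrate over $\mathbf V_B$. The densities cancel, leaving

$$\mathbb E\Big[\prod_{j\in I}Q_j(\delta_0)\,\Big|\,\mathbf V_{-B}\Big]=\prod_{t\in B}W\big(U_t-\delta_0n_t(\mathbf Y^{\bar B})\big).$$

This does not depend on $\mathbf V_I$. Hence $\mathbb E\prod_{j\in I}\psi_jQ_j(\delta_0)=0$, and Lemma A.4 applies.

*Conditions (b) and (c).* Let $h_j=\mathbf 1(\mathbf Y_{\mathcal N_j}\ne\mathbf 0)$, a nondecreasing function of $\mathbf V$. Lemma B.1 with $I=\{j\}$ gives

$$Q_j(\delta)=(1-h_j)\prod_{t\in\mathcal N_j}\frac{w(V_t+\delta b_j)}{f_t(V_t)},\qquad1-h_j=\prod_{t\in\mathcal N_j}\mathbf 1(V_t+\delta_0b_j<\tau_t). \tag{11}$$

The $\tau_t$ depend only on $\mathbf V_{-\bar{\mathcal N}_j}$. Put $\Lambda_j(x)=\prod_{t\in\mathcal N_j}W(\tau_t+x)$. Integrating (11) over $\mathbf V_{\mathcal N_j}$ gives $\Lambda_j((\delta-\delta_0)b_j)$. Since $\mathbb E\psi_j=0$ and $\mathbb E[\psi_jb_j]=\pi_j$,

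$$\mathbb E[\psi_jQ_j(\delta)\mid\mathbf V_{-\bar{\mathcal N}_j}]=\pi_j\big[\Lambda_j(\delta-\delta_0)-\Lambda_j(0)\big],\qquad\mathbb E[Q_j(\delta_0)\mid\mathbf V_{-\bar{\mathcal N}_j}]=\Lambda_j(0).$$

Each $\Lambda_j$ is nonnegative and nondecreasing. Suppose $j$ is responsive and $|x|\le\epsilon/2$. Then every factor of $\Lambda_j(x)$ is at least $W(\bar\delta+\epsilon/2)>0$, and the factor with the smallest $\tau_t$ has derivative bounded below. So $\Lambda_j(0)\ge c$, and $\Lambda_j'\ge c$ on this interval. By monotonicity, after reducing $c$, we have $\pi_j[\Lambda_j(x)-\Lambda_j(0)]/x\ge c$ for all $0<|x|\le1$.

Conditions (b) and (c) therefore hold with

$$\Xi=\sup_\delta\Big|M'(\delta)-\sum_j\pi_j\Lambda_j'(\delta-\delta_0)\Big|+\Big|\sum_j\big(Q_j(\delta_0)-\Lambda_j(0)\big)\Big|.$$

By (11), each of $Q_j$, $\psi_jQ_j'$ and $\psi_jQ_j''$ is $1-h_j$ times a bounded function of $\mathbf V_{\bar{\mathcal N}_j}$. Lemma A.3, with the blocks $\bar{\mathcal N}_j$, gives $\mathbb E\Xi^2\le CT^{3/2}$. ∎

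### Proof of Theorem 3

*Responsive probes.* Because degrees are bounded, we can select order $T$ of the probes at mutual distance at least five. Their balls of radius two are disjoint. By Markov's inequality, $\max_t|\mu_t|$ is bounded by a constant on at least half of these balls. Take $\epsilon=\min\{\rho^2/16,(1-\bar\delta)/4\}$. For each such ball, with center $j$, consider the event that

- $U_j\in[1/4,3/4]$;
- every $t\in\mathcal N_j$ has $U_t\in[\bar\delta+\epsilon,1-\epsilon]$ and, if thinning is used, is marked;
- every player $s$ at distance two from $j$ has $V_s\in[0,1]$ and $U_s>d+1$.

These events are independent across balls. Their probabilities are bounded away from zero, because $\nu_t$ has full support and $\mu_t$ ranges over a compact set.

On the event, $\pi_j\ge\rho^2/16$. Players at distance two never act, so $\tau_t=U_t$ for $t\in\mathcal N_j$. Thus $j$ is responsive. The law of large numbers gives $\Pr(K\ge c_0T)\to1$. The constants in (a)–(c) do not depend on $\mathbf U$ or on the marks. Those conditions and Theorem 1 therefore hold unconditionally, and Lemma A.5 gives the conclusions for known $f$.

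*Unknown density.* Call the players outside every $\bar{\mathcal N}_j$ *reserved*. There are at least $T/2$ of them. From their subsidies form the empirical distribution function $\hat F$, and the histogram $\hat f$ with $\lceil T^{1/3}\rceil$ equal bins on $[0,1]$. Define $\hat M$ by (4), using $\hat F$ and $\hat f$ and no thinning. Let $\check\delta$ minimize $|\hat M|$; set it to zero if a bin is empty.

Put $e=f/\hat f-1$ on $[0,1]$, and $e=0$ elsewhere. We first show that

$$r_1:=\sup|e|=o_p(T^{-1/4}),\qquad r_2:=\sup_{x}\Big|\int_0^xe\Big|=O_p(T^{-1/2}). \tag{12}$$

Let $\bar f$ be the average of $f$ over each bin. The Lipschitz condition, Bernstein's inequality and a union bound show that $\hat f$, $\bar f$ and $f$ are uniformly within $O_p(T^{-1/3}\sqrt{\log T})$ of one another on $[0,1]$. This proves the first claim. It also gives $e=(f-\hat f)/\bar f+O_p(T^{-2/3}\log T)$ uniformly.

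At bin edges, $\int_0^x(f-\hat f)$ is an increment of $F-\hat F$, which is uniformly $O_p(T^{-1/2})$. A partial bin adds $o_p(T^{-1/2})$. The function $1/\bar f$ is bounded and has bounded variation, uniformly in $T$. Integration by parts now proves the second claim.

Replacing $\hat F$ by $F$ changes $\hat M$ by $O_p(\sqrt T)$, uniformly in $\delta$. What remains of $\hat M-M$ is $\sum_ja_j(\delta)$, where

$$a_j(\delta)=\psi_jQ_j(\delta)\Big[\prod_{t\in\mathcal N_j}\big(1+e(V_t)\big)-1\Big].$$

Condition on the reserved subsidies, which fixes $e$, and work on the event $r_1\le1$. By (11), Lemma A.3 applies to $a_j$ and $a_j'$ with $\lambda=Cr_1$. The centered sum is thus $O_p(r_1T^{3/4})=o_p(\sqrt T)$, uniformly in $\delta$.

For the conditional means, integrate over $\mathbf V_{\mathcal N_j}$. The factor $1+e(V_t)$ changes the $t$th factor of $\Lambda_j((\delta-\delta_0)b_j)$ by

$$\int_0^1\mathbf 1(v+\delta_0b_j<\tau_t)\,w(v+\delta b_j)\,e(v)\,dv .$$

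By integration by parts this is at most $Cr_2$ in absolute value. The conditional means therefore sum to at most $CTr_2=O_p(\sqrt T)$ in absolute value.

Hence $\sup_\delta|\hat M-M|=O_p(\sqrt T)$, and so $|M(\check\delta)|=O_p(\sqrt T)$. Inequality (10), with $\kappa=c_0T$, gives the rate.

*Part (ii).* For integers $n$ and $v\in[0,1]$, set $\chi(v+\delta n)=v+\delta'n$. Interpolate linearly across the gaps, which have positive length because $\delta,\delta'>1$. Then $v+\delta n\ge U_t$ if and only if $v+\delta'n\ge\chi(U_t)$. The two games have identical best responses. ∎

## C Proofs for supermodular games

### Proof of Theorem 4

Let $B\subseteq\mathcal F$, and let the $\phi_t$ be bounded and measurable with $\phi_t(0)=0$. Put $X_t=V_t+g_t(\mathbf Y^B)$. By Lemma A.1,

$$\prod_{t\in B}\phi_t(R_t)=\prod_{t\in B}\phi_t(X_t)\,\mathbf 1\big(\bar\delta<X_t<\min\{1,U_t\}\big).$$

Given $\mathbf V_{-B}$, the $X_t$, $t\in B$, are independent and uniform on unit intervals containing $(\bar\delta,1)$. Hence

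$$\mathbb E\Big[\prod_{t\in B}\phi_t(R_t)\,\Big|\,\mathbf V_{-B}\Big]=\prod_{t\in B}\int_{\bar\delta}^1\phi_t(v)\,\mathbf 1(v<U_t)\,dv .$$

The right side is a constant. It equals the corresponding expectation for the independent variables named in the theorem. For general $\phi_t$, write $\phi_t=\phi_t(0)+(\phi_t-\phi_t(0))$ and expand $\prod_{t\in\mathcal F}\phi_t(R_t)$. Taking expectations term by term, given $\mathbf V_{-\mathcal F}$, proves the theorem. ∎

### Proof of Theorem 5

We have $Q_j(\delta_0)=\sum_tH_{tj}w(R_t)$. By Theorem 4 these variables are jointly independent of $(\psi_j)_{j\in\mathcal A}$. This gives coverage and the conditional distribution required in Lemma A.5. With Lemma A.4, it also gives condition (a).

*Condition (b).* Let $Z_t=\sum_jH_{tj}\psi_j\in[-1,1]$. By Lemma A.1, $1-Y_t=\mathbf 1(V_t+\delta_0S_t<U_t)$, and $s_t(\mathbf Y)=S_t$ when $Y_t=0$. So

$$M'(\delta)=\sum_{t\in\mathcal F}a_t(\delta),\qquad a_t(\delta)=Z_t(1-Y_t)S_t\,w'(V_t+\delta S_t).$$

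Neither $Z_t$ nor $S_t$ depends on $V_t$. Integrating over $V_t$ and regrouping gives

$$\sum_t\mathbb E[a_t(\delta)\mid\mathbf V_{-t}]=\sum_{j\in\mathcal A}\tilde a_j(\delta),\qquad\tilde a_j(\delta)=\psi_j\sum_tH_{tj}S_t\,w\big(U_t+(\delta-\delta_0)S_t\big).$$

When one subsidy changes, all the $Z_t$, $Y_t$ and $S_t$ move in the same direction. Lemma A.3 therefore applies to the $a_t$ and their derivatives, with blocks $\{t\}$ and $h_t=(1+Z_t+Y_t+S_t)/4$. It also applies to the $\tilde a_j$ and their derivatives, with blocks $\{j\}$ and $h_j=\sum_tH_{tj}S_t$. Consequently

$$\Xi_1=\sup_\delta\Big|M'(\delta)-\sum_j\mathbb E[\tilde a_j(\delta)\mid\mathbf V_{-j}]\Big|$$

satisfies $\mathbb E\Xi_1^2\le CT^{3/2}$. Averaging $M'$ between $\delta_0$ and $\delta$ yields

$$\frac{M(\delta)-M(\delta_0)}{\delta-\delta_0}\ge\sum_{t,j}H_{tj}\operatorname{Cov}(\psi_j,\Gamma_t\mid\mathbf V_{-j})-\Xi_1,\qquad\Gamma_t=\int_0^{S_t}w\big(U_t+(\delta-\delta_0)s\big)\,ds .$$

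Both $\psi_j$ and $\Gamma_t$ are nondecreasing in $V_j$, so every covariance is nonnegative. For $t\in\mathcal F_\epsilon$, the argument of $w$ stays in $[\bar\delta+\epsilon,1-\epsilon]$, where $w\ge c$. Then $\Gamma_t-cS_t$ is also nondecreasing in $V_j$. The double sum is therefore at least $cK$.

*Condition (c).* By Theorem 4, $\sum_jQ_j(\delta_0)$ is a sum over $t$ of independent bounded terms. Its mean is $\sum_{t,j}H_{tj}W(U_t)$. This is at least $cK$, because $W(U_t)\ge c$ on $\mathcal F_\epsilon$ and each covariance in (8) is at most one. Its absolute deviation from the mean, $\Xi_2$, has $\mathbb E\Xi_2^2\le CT$. Apply Lemma A.5 with $\Xi=\Xi_1+\Xi_2$. ∎

### Proof of (9)

Fix $\mathbf V_{-j}$. The action $Y_j^{\{t\}}$ is nondecreasing in $V_j$, and switches from zero to one at some $u\in[U_j-\delta_0,U_j]$. Its covariance with $\psi_j$ is

$$F_j(u)(1-F_j(u))\ge F_j(U_j-\delta_0)(1-F_j(U_j)).$$

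The remainder $S_t-G_{tj}Y_j^{\{t\}}$ is nondecreasing in $V_j$, so its covariance with $\psi_j$ is nonnegative. ∎

## D Proof of Theorem 6

*Part (i).* Form $m$ groups, each with $d$ leaders and $d$ followers. Leaders have no peers and distaste $1/2$. A follower in group $i$ responds to $\bar Y_i$, the mean action of that group's leaders. Let $\mathcal A$ be the leaders, $\mathcal F$ the followers, and $H_{tj}=G_{tj}$.

Put $\epsilon=(1/2-\bar\delta)/3$. Give the followers in group $i$ the distaste $\eta_i+\delta_0/2$, with $|\eta_i-1/2|\le\epsilon$. Let $\delta_0\in\{0,\Delta\}$, where $\Delta\le\min\{2\epsilon,\bar\delta\}$. Every follower then lies in $\mathcal F_\epsilon$, and $K=m/4=T/(8d)$.

Draw the $\eta_i$ independently from a fixed density $q$ on their interval, with finite Fisher information $J$ for location. Under both values of $\delta_0$, the data are the same function of $\mathbf V$ and the cutoffs $\eta_i-\delta_0(\bar Y_i-1/2)$.

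The squared Hellinger distance satisfies $\int(\sqrt{q(\cdot-a)}-\sqrt q)^2\le Ja^2/4$, and it is subadditive over independent coordinates. Conditioning on $\mathbf V$, the squared distance between the two distributions of the data is at most

$$\frac{J\Delta^2}4\sum_i\mathbb E(\bar Y_i-1/2)^2=\frac{Jm\Delta^2}{16d}.$$

Take $\Delta$ to be a small constant multiple of $\sqrt{d/m}=\sqrt2\,d/\sqrt T$, so that this is at most $1/4$. The total variation distance is then at most $1/2$. For any estimator, the probabilities of an error of at least $\Delta/2$ under the two values thus sum to at least $1/2$. One of them is at least $1/4$, and this remains true given some realization of the $\eta_i$.

*Part (ii).* For a peer effect $\delta\in(0,1)$, let $(U_1,U_2)$ have density $1/4$ on $[0,1+\delta]^2$, with the remaining mass at $(3,3)$. Given subsidies $\mathbf v$, the outcomes $(0,1)$ and $(1,0)$ are the unique equilibrium whenever they are an equilibrium. Their probabilities are $(1-v_1)v_2/4$ and $v_1(1-v_2)/4$, whatever the value of $\delta$.

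If $(1,1)$ is selected with probability $\gamma(\mathbf v)$ when there are two equilibria, its overall probability is

$$\tfrac14\big[v_1v_2+\delta(v_1+v_2)+\gamma(\mathbf v)\delta^2\big].$$

Choose $\delta'\in(0,\delta)$ with $2(\delta-\delta')\le\delta'^2$. The model with $\delta$ and $\gamma=0$ generates the same data as the model with $\delta'$, its own taste distribution, and $\gamma(\mathbf v)=(\delta-\delta')(v_1+v_2)/\delta'^2\in[0,1]$. ∎
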